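\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}
\title{Fast DFT Computation Beyond Homogeneous Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of length $N$ is known to use only a given set of $k$ frequencies. For which sets can its DFT be found exactly in $O(k\log k)$ arithmetic operations? For $N$ a power of two, Pochimireddy, Siripuram and Osgood proved the bound $O(s2^s)$, where $s$ counts the pivots of the support. This meets the target only when $s=\log k+O(1)$.

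We show that if $N$ is not a multiple of $6$, and constants depending on the support may be precomputed, then every support can be handled with $k$ samples and $O(k\log k+k\log^2(N/k))$ operations. In this setting all supports of density at least $2^{-O(\sqrt{\log k})}$ therefore meet the target. The ratio $N/k$ can be replaced by the number of arithmetic progressions of length $k$ needed to cover the support. For $N$ a power of two, a mixed-radix form of the result contains the pivot bound, and for consecutive pivots it reduces the dependence on $s-\log k$ from exponential to quadratic. We also give a weaker bound that needs no precomputation on the support, and we reach $O(k\log k)$ for supports of bounded doubling when $N$ is a power of two.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The Fast Fourier Transform (FFT) evaluates the Discrete Fourier Transform (DFT) of a signal of length $N$ in $O(N\log N)$ operations \cite{CT,Blu}. Often the spectrum is known to vanish outside a set $\JJ$ of $k$ frequencies, called the \emph{frequency support}. The signal then has only $k$ degrees of freedom, and one would like to pay only for a transform of length $k$.

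Pochimireddy, Siripuram and Osgood \cite{PSO} studied this problem for $N=2^M$. They call $l$ a \emph{pivot} of $\JJ$ if two elements of $\JJ$ differ by an odd multiple of $2^l$. Their main theorem \cite[Theorem~1]{PSO} generalizes radix-2 and computes the DFT in
\begin{equation}
\label{eq:pivot-bound}
O(s2^s)\text{ operations from }2^s\text{ samples},
\end{equation}
where $s$ is the number of pivots. One always has $s\geq\log k$. The sets with $s=\log k$ are called \emph{homogeneous}, and for them \eqref{eq:pivot-bound} is $O(k\log k)$.

Each further pivot doubles the bound. A set with $M+1$ elements can already have all $M$ pivots, and then \eqref{eq:pivot-bound} is the cost of the full FFT. The other supports that reach $O(k\log k)$ in \cite{PSO} are close to homogeneous, are special unions of homogeneous sets, or are random. This suggests the following question.

\begin{quote}
How sparse can a support be and still allow $O(k\log k)$ operations, if nothing is assumed about its shape?
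\end{quote}

We work in exact arithmetic, and we allow constants that depend on $\JJ$ to be prepared in advance. Our central result is that, for $N$ not divisible by $6$, every support can be handled in
\begin{equation}
\label{eq:new-bound}
O\big(k\log k+k\log^2(N/k)\big)\text{ operations from }k\text{ samples}.
\end{equation}
The ratio $N/k$ may thus be as large as $2^{O(\sqrt{\log k})}$ at no asymptotic cost. The earlier worst-case bounds known to us, including those that follow from the recent DFT algorithms below $N\log N$ \cite{OAI,YL}, allow only a small power of $\log k$ (see Section~\ref{sec:related}).

To compare directly with \eqref{eq:pivot-bound}, let $N=2^M$, let the pivots be consecutive, and write $s=\log k+\Delta$. Then \eqref{eq:pivot-bound} is of order $2^\Delta k(\log k+\Delta)$, while we obtain $O(k\log k+k\Delta^2)$. Both are cases of one mixed-radix theorem (Theorem~\ref{thm:blocks}).

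The method is to change the support. A sparse set can be cut into a small number of pieces whose translates fit, without overlap, into an interval of length $O(k)$. Translating a piece in frequency is a modulation in time, and a signal supported in a short interval is easy to transform. The work lies in separating the pieces and joining them again. We do both with a filter bank that is tailored to the support and passes through many stages without leaving the frequency domain.

\section{Problem setup}
\label{sec:setup}
Logarithms are to base $2$. We write $\Z_N$ for the integers modulo $N$, put $\zeta=e^{2\pi\iu/N}$, and define $\F f(j)=\sum_{t\in\Z_N}f(t)\zeta^{-jt}$. As in \cite{PSO}, $\BB^\JJ$ is the space of signals whose DFT vanishes outside $\JJ$. For $f\in\BB^\JJ$,
\begin{equation}
\label{eq:signal}
f(t)=\sum_{j\in\JJ}c_j\zeta^{jt},\qquad c_j=\F f(j)/N .
\end{equation}
It is enough to compute the amplitudes $c_j$.

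\begin{defn}
\emph{(Cost of a fixed support)} A linear circuit is a sequence of gates, each of which is an addition, a subtraction or a multiplication by a complex constant. Its size is the number of gates. We write $S(\JJ)$ for the least size of a linear circuit that maps $f(0),\ldots,f(|\JJ|-1)$ to $(c_j)_{j\in\JJ}$ for all $f\in\BB^\JJ$. The constants may depend on $N$ and $\JJ$.
\end{defn}

In \cite{PSO}, a family assigns to each $N$ a collection of supports of size $k=k_N\to\infty$. It is \emph{Fourier computable} if an algorithm that knows the family in advance handles each member in $O(k\log k)$ operations. The quantity $S(\JJ)$ corresponds to \emph{singleton} families, which have one support for each $N$. The family of all supports of size $k$ is treated separately in Section~\ref{sec:uniform}.

\begin{defn}
\emph{(Admissible exponents)} A number $\gamma\in(0,1]$ is admissible if the DFT of every length $n$ has a linear circuit of size $O(n\phi(n))$, where
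\[
\phi(n)=(\log 2n)^\gamma .
\]
\end{defn}
The FFT shows that $\gamma=1$ is admissible. By \cite{OAI}, so is $\gamma=1-10^{-13}$, and by \cite[Theorem~1.1]{YL}, so is $\gamma=0.997$. We fix an admissible $\gamma$, and implied constants may depend on it. Only the statements that mention $\gamma<1$ rely on \cite{OAI,YL}.

\begin{defn}
\emph{(Progressions)} A progression of length $n$ in $\Z_N$ is a set $\{j_0+a\delta:0\leq a<n\}$. Its terms need not be distinct. In a cover by progressions, each progression may have its own difference $\delta$.
\end{defn}

\subsection{Key results}
The first three results concern a fixed support of size $k\geq2$, with precomputed constants.
\begin{enumerate}[(i)]
\item If $6\nmid N$ and $R$ progressions of length $k$ cover $\JJ$, then $S(\JJ)=O(k\log k+k\log^2R)$ (Theorem~\ref{thm:cover}).
\item If $6\nmid N$, every support satisfies \eqref{eq:new-bound} (Corollary~\ref{cor:density}).
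\item For $N=2^M$, the radix-2 stages behind \eqref{eq:pivot-bound} can be replaced by stages of any radix, with incomplete branching (Theorem~\ref{thm:blocks}). If the pivots lie within $\log k+\Delta$ consecutive levels, then $O(k\log k+k\Delta^2)$ operations suffice (Corollary~\ref{cor:span}).
\item For every $N$, and with no precomputation on $\JJ$, the DFT can be found in $O\big(k\phi(k)(\log(N/k)+\log\log4k)^2\big)$ operations (Theorem~\ref{thm:uniform}).
\item For $N=2^M$, a set of bounded doubling has $\log k+O(1)$ pivots (Theorem~\ref{thm:doubling}). This lowers the bound $O(k\log^2k)$ of \cite[Theorem~3]{PSO} to $O(k\log k)$.
\item The support $\{1,2,4,\ldots,2^{M-1}\}\subseteq\Z_{2^M}$, which is left open in \cite{PSO}, is Fourier computable (Proposition~\ref{prop:powers}).
\end{enumerate}
The condition $6\nmid N$ holds for all prime powers and all odd $N$.

\subsection{An example result}
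Let $k$ be a large power of two, let $\Delta=\lfloor\sqrt{\log k}\rfloor$ and let $N=2^\Delta k$. Form $\JJ$ from the subgroup of order $k/2$, the numbers $1,2,4,\ldots,2^\Delta$, and any further frequencies that bring the size to $k$. All levels are pivots, so \eqref{eq:pivot-bound} gives $N\log N$. The shift-and-sample algorithm of \cite{PSO} aliases the spectrum modulo some $2^l$ and solves one system for each residue. For $l>\Delta$ it reads all $N$ samples. For $l\leq\Delta$ it is left with a Vandermonde system in at least $k/2$ unknowns. Corollary~\ref{cor:density} gives $O(k\log k)$ operations and $k$ samples, whichever further frequencies were chosen.

\section{Related work}
\label{sec:related}
The closest work is \cite{PSO}, from which we take the problem, the pivots and the congruence trees. Homogeneous supports were first treated in \cite{spectral}. The later paper \cite{PSO24} gives an $O(k\log k)$ algorithm for random supports whose linear systems have bounded average size. Sparse FFT and set query algorithms such as \cite{HIKP,Kap} return approximations, and the exact algorithm of \cite{PR} assumes a random support and a length with several coprime factors.

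For a worst-case support, consecutive samples give a transposed Vandermonde system. Subproduct trees solve it in $O(k\phi(k)\log k)$ operations \cite{BM,KL,BLS}. For fixed nodes, van der Hoeven \cite{vdH} saves a factor $\log\log k$ on the classical bound $O(k\log^2k)$ by reusing Fourier transforms. If the nodes form a complete geometric progression, the cost is $O(k\phi(k))$ \cite{BS}. One may also ignore the support and pay $O(N\phi(N))$. Together with \eqref{eq:pivot-bound}, these bounds give $O(k\log k)$ for all supports only when $N/k=O((\log k)^{1-\gamma})$.

Our tools have the following sources. Packing a sparse table by sliding its rows is the row displacement method studied by Tarjan and Yao \cite{TY}, and choosing a displacement one bit at a time follows \cite{HMP}. Tree-structured filter banks \cite{Vai} and annihilating filters \cite{VMB} are standard in signal processing. Alternating multiplication with decimation also underlies Graeffe-type algorithms such as \cite{BMo}, and the aim of staying in the Fourier domain is shared with \cite{vdH}. The proof of Theorem~\ref{thm:doubling} studies entropy one scale at a time, in the spirit of Hochman's inverse theorem \cite{Hoch} and of polarization \cite{Ari}. We know of no earlier exact algorithm with the bound \eqref{eq:new-bound}.

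\section{Notation and review of useful results}
\label{sec:notation}
We write $\Omega$ for the group of $N$th roots of unity, and $Q_Z(x)=\prod_{z\in Z}(x-z)$ for a finite set $Z\subseteq\mathbb{C}$. When $6\nmid N$ we fix $b\in\{2,3\}$ with $b\nmid N$. Then $z\mapsto z^b$ is a bijection of $\Omega$. We use the following known facts.
\begin{enumerate}
\item \emph{(Polynomial arithmetic \cite{GG})} Multiplication and division with remainder, in degree $O(n)$, take $O(n\phi(n))$ operations. If one factor, or the divisor, is fixed, the computation is a linear circuit.
\item \emph{(Chirp transform \cite{Blu})} For fixed $q\neq0$, a linear circuit of size $O(n\phi(n))$ evaluates a polynomial of degree $O(n)$ at $1,q,\ldots,q^{n-1}$.
\item \emph{(Transposition \cite{BLS})} If a matrix with at most $n$ rows and columns has a linear circuit of size $T$, its transpose has one of size $O(T+n)$, obtained by reversing the circuit.
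\item \emph{(Power sums \cite{BFSS})} If $|Z|=n$, then $Q_Z$ can be computed from the sums $\sum_{z\in Z}z^t$, $1\leq t\leq n$, in $O(n\phi(n))$ operations.
\item \emph{(Pl\"unnecke--Ruzsa inequality \cite{TV})} If $|\JJ+\JJ|\leq C|\JJ|$, the set of all sums of $a$ elements of $\JJ$ and $a'$ elements of $-\JJ$ has size at most $C^{a+a'}|\JJ|$.
\item \emph{(Mrs.\ Gerber's lemma \cite{WZ})} Let $H_2:[0,1/2]\to[0,1]$ be the binary entropy function, and let $p*q=p(1-q)+q(1-p)$. For each $q\in[0,1/2]$, the function $u\mapsto H_2(q*H_2^{-1}(u))$ is convex.
\end{enumerate}

\section{Preliminary observations}
\label{sec:prelim}
\subsection{From samples to a polynomial}
The following classical lemma (see \cite{KL}) turns the recovery of amplitudes into the evaluation of a polynomial. Its proof, like those of the later lemmas, propositions and theorems, is in the appendix.

\begin{lemma}
\label{lem:numerator}
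Fix a set $Z\subseteq\Omega$ with $|Z|\leq n$, and let $u(t)=\sum_{z\in Z}c_zz^t$. From $u(0),\ldots,u(|Z|-1)$, a linear circuit of size $O(n\phi(n))$ computes
\begin{enumerate}
\item the \emph{numerator} of $u$, which is the polynomial $P$ of degree less than $|Z|$ with $P(z)=Q_Z'(z)c_z$ for $z\in Z$; and
\item the values $u(0),\ldots,u(n-1)$.
\end{enumerate}
Given $Q_Z$, the numerator takes one polynomial multiplication.
\end{lemma}

Since $Q_Z'(z)\neq0$, the amplitudes follow from the values of $P$ on $Z$. If $\JJ$ lies in a progression of length $O(k)$, one chirp transform supplies these values. We will reduce to this case.

\subsection{Packing a sparse set}
A single translation cannot make a set denser, but separate translations of a few pieces can.

\begin{lemma}
\label{lem:packing}
Let $K,m$ be positive integers, and let $A\subseteq\{0,\ldots,Km-1\}$ have at most $m$ elements. There are a partition of $A$ into at most $K\log 2m$ nonempty pieces $A_\nu$, and integers $\tau_\nu$, such that the sets $A_\nu+\tau_\nu$ are pairwise disjoint subsets of $\{0,\ldots,5m-1\}$. They can be found deterministically with $O(m\log2m)$ integer operations.
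\end{lemma}

It is convenient to have pieces of nearly equal size.

\begin{remark}
\label{rem:balance}
Suppose a set of at most $m$ elements is partitioned into $r_0$ pieces, with $1\leq r_0\leq m$. Put $m'=\lceil m/r_0\rceil\leq2m/r_0$. Cutting the pieces into parts of size at most $m'$ requires at most $m/m'+r_0\leq2r_0$ parts. Add empty parts until their number is $r$, the least power of $b$ that is at least $2r_0$. Then
\[
r<6r_0\qquad\text{and}\qquad m\leq rm'\leq12m .
\]
We call this \emph{balancing} the partition.
\end{remark}

\section{Splitting and merging with filter banks}
\label{sec:banks}
Before the pieces of the support can be translated, the signal has to be split into the corresponding components. For $b^h$ pieces, a subproduct tree does this in $h$ rounds, each as costly as a DFT of the whole data. The next lemma performs about $\sqrt{\phi(n)}$ rounds for that price. In exchange, the nodes are raised to a power, which will do no harm.

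\begin{lemma}
\label{lem:bank}
Suppose $6\nmid N$. Let $r=b^h$ and $n=rm$, where $h\geq0$ and $m\geq1$ are integers. Fix pairwise disjoint sets $Z_1,\ldots,Z_r\subseteq\Omega$, each of size at most $m$. Each of the following tasks has a linear circuit of size
\[
O\big(n\phi(n)+nh\sqrt{\phi(n)}\big).
\]
\begin{enumerate}
\item \emph{(Merging)} Given polynomials $p_1,\ldots,p_r$ of degree less than $m$, compute a polynomial $p$ of degree less than $n$ such that
\begin{equation}
\label{eq:merge}
p(z)=p_\nu(z^r)\qquad\text{for all }\nu\text{ and all }z\in Z_\nu .
\end{equation}
\item \emph{(Splitting)} Given $u(t)=\sum_\nu\sum_{z\in Z_\nu}c_zz^t$ for $0\leq t<n$, compute
\begin{equation}
\label{eq:split}
u_\nu(t)=\sum_{z\in Z_\nu}c_zz^{rt}\qquad\text{for all }\nu\text{ and }0\leq t<m .
\end{equation}
\end{enumerate}
\end{lemma}

The idea is to place the sets at the leaves of a $b$-ary tree. Each edge carries a filter that vanishes on the sets below the sibling edges. We evaluate the whole tree on one grid of $4n$ roots of unity, where filtering is pointwise and a change of rate is free. If the rate changed at every level, each level would add up to $n$ to the degree, and the grid would be too small. If it never changed, the number of stored values would grow by a factor $b$ at each level. We keep the rate fixed for the first $\lceil\log_bh\rceil$ levels and change it at all the others. The total degree then stays below $4n$, and each level holds $O(nh)$ values.

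\section{Computing the DFT}
\label{sec:compute}
\subsection{Subsets of one progression}
Suppose $\JJ$ lies in the progression $\{j_0+a\delta:0\leq a<Km\}$. After multiplying $f(t)$ by $\zeta^{-j_0t}$, we may write
\begin{equation}
\label{eq:one-prog}
f(t)=\sum_{a\in A}c_aq^{at},\qquad q=\zeta^\delta,
\end{equation}
where $A\subseteq\{0,\ldots,Km-1\}$ contains one index for each element of $\JJ$. Algorithm~\ref{alg:ssm} combines the three lemmas.

\begin{algorithm}[ht]
\caption{Split, shift and merge, for \eqref{eq:one-prog} with $|A|\leq m$ and $q$ of order greater than $5m$}
\label{alg:ssm}
\emph{Preparation.} Pack $A$ by Lemma~\ref{lem:packing} and balance the partition. This gives pieces $A_1,\ldots,A_r$ of size at most $m'$, with shifts $\tau_\nu$. Put $y_a=q^{a+\tau_\nu}$ for $a\in A_\nu$.
\begin{enumerate}
\item Extend the first $|A|$ samples to $f(0),\ldots,f(rm'-1)$.
\item Split along the sets $\{q^a:a\in A_\nu\}$ to obtain $u_\nu(t)$ for $0\leq t<m'$.
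\item Multiply $u_\nu(t)$ by $q^{\tau_\nu rt}$, and compute the numerator $p_\nu$ of the result.
\item Merge $p_1,\ldots,p_r$ along the sets $\{y_a:a\in A_\nu\}$ into one polynomial $p$.
\item Evaluate $p$ at $1,q,\ldots,q^{5m-1}$, and rescale $p(y_a)$ to obtain $c_a$.
\end{enumerate}
\end{algorithm}

\begin{proposition}
\label{prop:one}
Suppose $6\nmid N$, and let $K,m$ be positive integers. If $\JJ$ has at most $m$ elements and lies in a progression of length $Km$, then
\[
S(\JJ)=O\big(m\phi(m)+m\sqrt{\phi(m)}\log K\big).
\]
\end{proposition}

\subsection{Arbitrary supports}
Splitting multiplies the frequencies by $r$, and this maps progressions to progressions. One more split therefore reduces a union of progressions to Proposition~\ref{prop:one}.

\begin{theorem}
\label{thm:cover}
Suppose $6\nmid N$. If $\JJ\subseteq\Z_N$ has at most $k$ elements and is covered by $R\geq1$ progressions of length $k$, then
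\[
S(\JJ)=O\big(k\phi(k)+k\sqrt{\phi(k)}\log R\big).
\]
In particular, $S(\JJ)=O(k\log2k+k\log^2R)$.
\end{theorem}

For example, any $k$ frequencies taken from $2^{O(\sqrt{\log k})}$ bands of width $k$ can be recovered in $O(k\log k)$ operations, wherever the bands lie and however large $N$ is. Since $\lceil N/k\rceil$ intervals of length $k$ cover $\Z_N$, we also obtain a bound with no hypothesis on the support.

\begin{corollary}
\label{cor:density}
Suppose $6\nmid N$. Every $\JJ\subseteq\Z_N$ of size $k\geq2$ satisfies
\[
S(\JJ)=O\big(k\log k+k\log^2(N/k)\big).
\]
Hence, for such $N$, every singleton family with $\log(N/k)=O(\sqrt{\log k})$ is Fourier computable. In this range $S(\JJ)=O(k(\log k)^{(1+\gamma)/2})$, which is $o(k\log k)$ for an admissible $\gamma<1$.
\end{corollary}

\section{From progressions to congruence trees}
\label{sec:trees}
In this section $N=2^M$. The nodes at level $l$ of the congruence tree of $\JJ$ are the residues $v\in\{0,\ldots,2^l-1\}$ of the elements of $\JJ$ modulo $2^l$. A level is a pivot exactly when one of its nodes has two children. The \emph{weight} of a node $v$ at level $l$ is the sum of $\F f(j)$ over $j\equiv v\pmod{2^l}$. At any level beyond the largest pivot, the weights are the DFT coefficients.

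\subsection{A mixed-radix theorem}
The algorithm of \cite{PSO} descends the tree one level at a time and doubles the number of samples at every pivot. Theorem~\ref{thm:cover} lets us descend several levels at once and multiply the number of samples only by the largest branching that occurs.

Choose levels $0=l_0<l_1<\cdots<l_g\leq M$, and put $N_i=2^{l_i-l_{i-1}}$. For a node $v$ at level $l_{i-1}$, define its \emph{digit set}
\[
D_v=\{\delta\in\{0,\ldots,N_i-1\}:v+2^{l_{i-1}}\delta\text{ is a node at level }l_i\}\subseteq\Z_{N_i}.
\]
Let $m_i$ be the largest size of these sets. Let $R_i$ be the least integer such that each of them is covered by $R_i$ progressions of length $m_i$ in $\Z_{N_i}$. Note that $R_i\leq\min\{m_i,\lceil N_i/m_i\rceil\}$.

\begin{theorem}
\label{thm:blocks}
Let $N=2^M$, fix a nonempty $\JJ\subseteq\Z_N$ and levels as above, and put $n=m_1m_2\cdots m_g$. The weights of $f\in\BB^\JJ$ at level $l_g$ can be computed from at most $n$ samples by a linear circuit of size
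\[
O\Big(n+n\sum_{i:\,m_i\geq2}\big(\phi(m_i)+\sqrt{\phi(m_i)}\log R_i\big)\Big).
\]
In particular, size $O\big(n\log2n+n\sum_i\log^2R_i\big)$ suffices.
\end{theorem}

If $l_i=i$ for all $i$, then $m_i=2$ at the pivots, $m_i=1$ elsewhere, and every $R_i$ equals $1$. This recovers \cite[Theorem~1]{PSO} up to the constant factor.

Now let $l_{\min}$ and $l_{\max}$ be the smallest and largest pivots, and use only the levels $0$, $l_{\min}$ (if it is positive) and $l_{\max}+1$. There is no branching before $l_{\min}$. The last digit set has $k$ elements in a group of order $2^{l_{\max}-l_{\min}+1}$. So $n=k$, and we obtain the following.

\begin{corollary}
\label{cor:span}
Let $N=2^M$, fix $\JJ$ of size $k\geq2$, and put $\Delta=l_{\max}-l_{\min}+1-\log k$. The DFT on $\BB^\JJ$ can be computed from $k$ samples by a linear circuit of size $O(k\log k+k\Delta^2)$.
\end{corollary}

If the $s$ pivots are consecutive, then $\Delta=s-\log k$. This is the comparison made in the introduction.

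\subsection{Sets with additive structure}
For sets of small doubling, what can be improved is the count of pivots.

\begin{theorem}
\label{thm:doubling}
Let $N=2^M$, and let $\JJ\subseteq\Z_N$ have size $k\geq2$ and satisfy $|\JJ+\JJ|\leq Ck$. Then $\JJ$ has at most
\[
\log k+O(C^2\log2C)
\]
pivots. Consequently, the DFT on $\BB^\JJ$ has a linear circuit of size $2^{O(C^2\log2C)}k\log k$, and singleton families of bounded doubling are Fourier computable.
\end{theorem}

This includes proper generalized arithmetic progressions of bounded dimension. The proof does not use Freiman's theorem.

\subsection{The powers of two}
The set $\JJ^\star=\{1,2,4,\ldots,2^{M-1}\}$ has large doubling and almost as many pivots as elements. The converse results of \cite{PSO} show that their sampling framework gives no gain on this set, and leave its Fourier computability open. The coefficients need not be isolated, however, because a suitable choice of samples gives a triangular Toeplitz system.

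\begin{proposition}
\label{prop:powers}
Let $N=2^M$ and $k=M\geq2$. The DFT on $\BB^{\JJ^\star}$ can be computed from $k+1$ samples by a linear circuit of size $O(k\log k)$.
\end{proposition}

\section{Supports given as input}
\label{sec:uniform}
The constants used in Theorem~\ref{thm:cover} include the polynomial that vanishes at $\zeta^j$ for all $j\in\JJ$. The usual way of computing it already costs $O(k\phi(k)\log k)$. When $\JJ$ arrives together with the signal, this cost has to be counted. Packing helps here too, because the required polynomials can be built from the packed set.

\begin{theorem}
\label{thm:uniform}
Let $2\leq k\leq N$, with $N$ arbitrary. Assume that the powers of $\zeta$ and DFT circuits of lengths $O(k)$ are available; these do not depend on the support. Given any $\JJ\subseteq\Z_N$ of size $k$ and sample access to $f\in\BB^\JJ$, a deterministic algorithm computes the DFT in
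\[
O\Big(k\phi(k)\big(\log(N/k)+\log\log4k\big)^2\Big)
\]
complex arithmetic operations, after $O(k\log k)$ integer operations to pack $\JJ$.
\end{theorem}

For an admissible $\gamma<1$, the family of \emph{all} supports of size $k$ is therefore Fourier computable whenever $\log(N/k)=O((\log k)^{(1-\gamma)/2})$. Such ratios $N/k$ can exceed every power of $\log k$.

\section{Conclusion and Future work}
\label{sec:conclusion}
For $6\nmid N$, a fixed support needs no particular structure to allow $O(k\log k)$ operations, provided its density is at least $2^{-O(\sqrt{\log k})}$. Below that density, a cover by $2^{O(\sqrt{\log k})}$ progressions of length $k$ is enough.

We have not shown that every support is Fourier computable. When $R$ is a power of $k$, the second term in Theorem~\ref{thm:cover} exceeds $k\log k$. We also do not know whether the dependence on $s-\log k$ can be made polynomial when the pivots are separated by long gaps. Finally, our bounds count exact operations with unrestricted constants. Consecutive samples can give badly conditioned systems, and we make no claim about numerical stability.

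\appendix
\subsection{Proof of Lemma \ref{lem:numerator}}
Write $Q_Z(x)=\sum_iq_ix^i$, with $q_i=0$ for $i>|Z|$. For $z\in Z$,
\[
\frac{Q_Z(x)}{x-z}=\frac{Q_Z(x)-Q_Z(z)}{x-z}=\sum_{a,t\geq0}q_{a+t+1}x^az^t .
\]
Hence the polynomial
\[
P(x)=\sum_{z\in Z}c_z\frac{Q_Z(x)}{x-z}=\sum_{a\geq0}x^a\sum_{t=0}^{|Z|-1}q_{a+t+1}u(t)
\]
is obtained from the given samples by one multiplication. It has degree less than $|Z|$, and $P(z)=Q_Z'(z)c_z$. Moreover, $P(x)/Q_Z(x)=\sum_{t\geq0}u(t)x^{-t-1}$. Multiplying $P$ by the first $n$ terms of the fixed expansion of $1/Q_Z$ in powers of $1/x$ therefore gives $u(0),\ldots,u(n-1)$. \hfill\IEEEQEDhere

\subsection{Proof of Lemma \ref{lem:packing}}
Let $B=2^w$ satisfy $2m\leq B<4m$. We maintain a set $U\subseteq\Z_B$ of occupied residues, with one residue for each element placed so far. Thus $|U|\leq m\leq B/2$.

Treat the nonempty blocks $A\cap[im,(i+1)m)$ in turn. Let $D\subseteq\{0,\ldots,m-1\}$ be the unplaced part of the current block, with $im$ subtracted. For $\sigma$ uniform in $\{0,\ldots,B-1\}$, the expected number of $a\in D$ with $a+\sigma\in U\pmod B$ is $|D||U|/B\leq|D|/2$. Choose a $\sigma$ for which this number is at most $|D|/2$. The remaining elements of $D$ give a new piece, with shift $\sigma-im$. Their new positions $a+\sigma$ lie in $[0,5m)$, are distinct modulo $B$, and avoid $U$. Add these residues to $U$ and repeat. Each round at least halves $|D|$, so a block produces at most $\log2m$ pieces. There are at most $K$ blocks.

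To find $\sigma$, maintain the counts $n_j(c)=|\{u\in U:u\equiv c\pmod{2^j}\}|$ for $0\leq j\leq w$. Conditioned on $\sigma\equiv\sigma'\pmod{2^j}$, the expected number of collisions is $2^{j-w}\sum_{a\in D}n_j(a+\sigma')$. Fix the bits of $\sigma$ from the lowest to the highest, each time choosing a value that does not increase this expectation. One round, including the update of the counts, takes $O(w|D|)$ operations. The sizes $|D|$ sum to at most $2m$ over all rounds. Sorting $A$ into blocks and initializing the counts take $O(m\log2m)$ operations. \hfill\IEEEQEDhere

\subsection{Proof of Lemma \ref{lem:bank}}
For $h=0$ there is nothing to compute, so let $h\geq1$. We first show that merging has a circuit of size
\begin{equation}
\label{eq:one-stage}
O(n\phi(n)+nh^2).
\end{equation}

\emph{The filters.} Place $Z_1,\ldots,Z_r$ at the leaves of a complete $b$-ary tree of depth $h$. For a node $w$, let $Z_w$ be the union of the sets below it. If $w$ has depth $d$, then $|Z_w|\leq n/b^d$. Let $a=\lceil\log_bh\rceil$, so that $h\leq b^a\leq bh$, and put
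\[
e_d=b^{\max\{d-a,0\}},\qquad0\leq d\leq h .
\]
For a child $v$ of a node $w$ of depth $d$, define
\[
g_v(x)=\prod_{z\in Z_w\setminus Z_v}(x^{e_d}-z^{e_d}).
\]
This polynomial vanishes on $Z_w\setminus Z_v$. It has no zero in $Z_v$, because $z\mapsto z^{e_d}$ is injective on $\Omega$. Its degree is at most $e_dn/b^d=n/b^{\min\{d,a\}}$. Along a path from the root to a leaf, the degrees of the filters thus sum to at most
\begin{equation}
\label{eq:degree}
n\sum_{d=0}^{h-1}b^{-\min\{d,a\}}\leq n\Big(\sum_{d\geq0}b^{-d}+\frac{h}{b^a}\Big)\leq3n .
\end{equation}

Set $P_\nu(x)=p_\nu(x^r)$ at leaf $\nu$, and at an internal node set
\begin{equation}
\label{eq:recursion}
P_w=\sum_{v\text{ child of }w}g_vP_v .
\end{equation}
Let $P$ be the polynomial at the root. Then $P(x)=\sum_\nu G_\nu(x)p_\nu(x^r)$, where $G_\nu$ is the product of the filters on the path to $\nu$. By \eqref{eq:degree}, $\deg P<4n$.

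Let $z\in Z_\nu$. Every node $v$ on the path to $\nu$ has $z\in Z_v$, so $G_\nu(z)\neq0$. For $\nu'\neq\nu$, let $v$ be the first node on the path to $\nu'$ that is not on the path to $\nu$. Then $g_v(z)=0$, so $G_{\nu'}(z)=0$. Hence
\begin{equation}
\label{eq:isolated}
P(z)=G_\nu(z)\,p_\nu(z^r),\qquad G_\nu(z)\neq0 .
\end{equation}

\emph{Computing $P$.} Let $\xi$ be a primitive $4n$th root of unity. Since $e_d\mid e_{d+1}$ and $e_h\mid r$, induction from the leaves shows that $P_w$ is a polynomial in $x^{e_d}$ when $w$ has depth $d$. The sequence $t\mapsto P_w(\xi^t)$ therefore has period $4n/e_d$, and we compute one period.

At a leaf, $\xi^r$ has order $4m$, so all the values $p_\nu(\xi^{rt})$ come from one DFT of length $4m$. The leaves cost $O(n\phi(n))$ in total. At an internal node, each value follows from \eqref{eq:recursion} with at most $2b$ gates, as the numbers $g_v(\xi^t)$ are constants. The number of values at depth $d$ is
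\[
b^d\cdot4n/e_d=4nb^{\min\{d,a\}}\leq4bnh .
\]
The internal nodes thus cost $O(nh^2)$ in total. Since $\deg P<4n$, an inverse DFT of length $4n$ recovers the coefficients of $P$.

Let $Z=\bigcup_\nu Z_\nu$, and let $E$ be the fixed polynomial of degree less than $|Z|\leq n$ with $E(z)=1/G_\nu(z)$ for $z\in Z_\nu$. By \eqref{eq:isolated}, the remainder $p$ of $EP$ modulo $Q_Z$ satisfies \eqref{eq:merge}. (If $Z$ is empty, take $p=0$.) This last step costs $O(n\phi(n))$, which proves \eqref{eq:one-stage}.

\emph{Several stages.} Merges can be composed. Suppose $r=r_1r_2$ with $r_1,r_2$ powers of $b$, and arrange the sets into $r_1$ groups of $r_2$ sets. The sets $\{z^{r_1}:z\in Z_\nu\}$ are pairwise disjoint subsets of $\Omega$. Merging along them within group $i$ gives a polynomial $\tilde p_i$ of degree less than $r_2m$ with $\tilde p_i(z^{r_1})=p_\nu(z^r)$, for $\nu$ in the group and $z\in Z_\nu$. Merging $\tilde p_1,\ldots,\tilde p_{r_1}$ along the unions of the groups then gives \eqref{eq:merge}.

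Put $h_0=\lceil\sqrt{\phi(n)}\rceil$. Repeated composition gives $\lceil h/h_0\rceil$ stages. Each stage consists of merges of depth at most $h_0$ whose size parameters sum to $n$. By \eqref{eq:one-stage}, a stage costs $O(n\phi(n)+nh_0^2)=O(n\phi(n))$. The total is $O(n\phi(n)+nh\sqrt{\phi(n)})$.

\emph{Splitting.} Let $\Sigma$ be the $n\times n$ matrix of the merging circuit, acting on coefficient vectors. If $p=\Sigma(p_1,\ldots,p_r)$, then by \eqref{eq:merge},
\[
\sum_{t<n}u(t)\,[x^t]p=\sum_{z\in Z}c_zp(z)=\sum_\nu\sum_{z\in Z_\nu}c_zp_\nu(z^r)=\sum_\nu\sum_{t<m}u_\nu(t)\,[x^t]p_\nu ,
\]
where $[x^t]$ extracts a coefficient. This holds for all $p_1,\ldots,p_r$, so $\Sigma^{\mathsf T}u=(u_1,\ldots,u_r)$. Transposition gives the required circuit. \hfill\IEEEQEDhere

\subsection{Proof of Proposition \ref{prop:one}}
We may assume that $\JJ$ is nonempty and that $f$ has the form \eqref{eq:one-prog}, in which the nodes $q^a$ are distinct. If $q$ has order at most $5m$, all nodes are among $1,q,\ldots,q^{5m-1}$. Lemma~\ref{lem:numerator} and one chirp transform then give the amplitudes with $O(m\phi(m))$ gates.

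Otherwise we run Algorithm~\ref{alg:ssm}. The packing has $r_0\leq\min\{m,K\log2m\}$ pieces. In balancing, each part keeps the shift of the piece it came from, and empty parts get shift $0$. We obtain $r=b^h$ pieces with
\[
h\leq\log(6K\log2m),\qquad m\leq rm'\leq12m .
\]
The integers $a+\tau_\nu$ are distinct and lie in $[0,5m)$, so the $y_a$ are distinct elements of $\Omega$. So are their $r$th powers.

Step 1 is Lemma~\ref{lem:numerator}. Step 2 gives $u_\nu(t)=\sum_{a\in A_\nu}c_aq^{art}$ for $t<m'$. The modulation in step 3 turns this into $\sum_{a\in A_\nu}c_a(y_a^r)^t$. The numerator $p_\nu$ of this sequence has degree less than $m'$ and satisfies $p_\nu(y_a^r)=\beta_ac_a$, where the $\beta_a$ are nonzero constants. Step 4 gives $p$, of degree less than $12m$, with $p(y_a)=\beta_ac_a$. Every $y_a$ is among the points of step 5, so that step recovers $c_a$.

Steps 1, 3 and 5 cost $O(m\phi(m))$. Steps 2 and 4 cost $O(m\phi(m)+mh\sqrt{\phi(m)})$. Since $\gamma>0$, we have $\log(6\log2m)=O(\sqrt{\phi(m)})$, and the bound follows. \hfill\IEEEQEDhere

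\subsection{Proof of Theorem \ref{thm:cover}}
After discarding unneeded progressions we may assume $R\leq k$. Assign each element of $\JJ$ to one progression that contains it, and balance this partition. We obtain $r=b^h<6R$ pieces $\JJ_\nu$ of size at most $m=\lceil k/R\rceil$, with $k\leq rm\leq12k$.

Extend the samples to length $rm$ and split along the sets $\{\zeta^j:j\in\JJ_\nu\}$. This costs $O(k\phi(k)+k\sqrt{\phi(k)}\log R)$ and gives
\[
u_\nu(t)=\sum_{j\in\JJ_\nu}c_j\zeta^{(rj)t},\qquad0\leq t<m .
\]
Multiplication by $r$ is a bijection of $\Z_N$ that preserves progressions. So $u_\nu$ has amplitudes $c_j$, on a support of size at most $m$ inside a progression of length $k\leq Rm$. Proposition~\ref{prop:one} with $K=R$ recovers them with $O(m\phi(m)+m\sqrt{\phi(m)}\log R)$ gates. Summing over the $r$ pieces, and using $m\leq k$ and $rm\leq12k$, proves the first bound. The second follows from $\phi(k)\leq\log2k$ and $2\sqrt{\phi(k)}\log R\leq\phi(k)+\log^2R$. \hfill\IEEEQEDhere

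\subsection{Proof of Theorem \ref{thm:blocks}}
For a node $v$ at level $l$, let $f_v(t)$ be the part of the sum \eqref{eq:signal} with $j\equiv v\pmod{2^l}$. For $0\leq i\leq g$, put
\[
\II_i=\Big\{\sum_{i'=i+1}^{g}t_{i'}N/2^{l_{i'}}:0\leq t_{i'}<m_{i'}\Big\}.
\]
For $i=0,1,\ldots,g$ in turn, we compute $f_v(t)$ for all nodes $v$ at level $l_i$ and all $t\in\II_i$. For $i=0$ these are at most $n$ samples of $f$. For $i=g$ we have $\II_g=\{0\}$, and the weight of $v$ is $Nf_v(0)$.

To pass from $i-1$ to $i$, fix a node $v$ at level $l_{i-1}$ and $t\in\II_i$. For $\delta\in D_v$, let $w(\delta)=v+2^{l_{i-1}}\delta$ be the corresponding node at level $l_i$. Since $\zeta^{jN/2^{l_i}}$ depends only on $j$ modulo $2^{l_i}$, we have for $0\leq t'<m_i$
\[
e^{-2\pi\iu vt'/2^{l_i}}f_v\big(t+t'N/2^{l_i}\big)=\sum_{\delta\in D_v}f_{w(\delta)}(t)\,e^{2\pi\iu\delta t'/N_i}.
\]
The values of $f_v$ on the left are known, because their arguments lie in $\II_{i-1}$. As a function of $t'$, the right side is a signal of length $N_i$ with support $D_v$ and amplitudes $f_{w(\delta)}(t)$. Theorem~\ref{thm:cover} recovers these amplitudes with $O(m_i\phi(m_i)+m_i\sqrt{\phi(m_i)}\log R_i)$ gates. If $m_i=1$, no gates are needed.

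There are at most $m_1\cdots m_{i-1}$ nodes $v$ and at most $m_{i+1}\cdots m_g$ values of $t$, hence at most $n/m_i$ such problems. Summing over $i$, and adding at most $n$ gates for the final scaling, gives the first bound. For the second, use $\phi(m_i)\leq2\log m_i$ when $m_i\geq2$, together with $2\sqrt{\phi(m_i)}\log R_i\leq\phi(m_i)+\log^2R_i$. \hfill\IEEEQEDhere

\subsection{Proof of Theorem \ref{thm:doubling}}
For a random element $X$ of $\Z_N$, let $X_l$ be its $l$th binary digit and $X_{<l}$ its residue modulo $2^l$. With $H$ denoting Shannon entropy, put $h_l(X)=H(X_l\mid X_{<l})\in[0,1]$. Then $H(X)=\sum_{l<M}h_l(X)$, and $h_l(X)=0$ unless $l$ is a pivot of the set of values of $X$.

Let $X$ and $Y$ be independent. The pair $(X_{<l},Y_{<l})$ determines both $(X+Y)_{<l}$ and the carry into position $l$. Since conditioning does not increase entropy,
\begin{equation}
\label{eq:monotone}
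h_l(X+Y)\geq H(X_l\oplus Y_l\mid X_{<l},Y_{<l})\geq\max\{h_l(X),h_l(Y)\}.
\end{equation}

\emph{The digit entropies are close to $0$ or $1$.} Let $X,X'$ be independent and uniform on $\JJ$. Write $h_l=h_l(X)$ and $p_l=H_2^{-1}(h_l)$. Given $X_{<l}$ and $X'_{<l}$, the bits $X_l,X_l'$ are independent. Their conditional entropies $U,U'$ are independent random variables with mean $h_l$, and the conditional entropy of $X_l\oplus X'_l$ is $H_2(H_2^{-1}(U)*H_2^{-1}(U'))$. By \eqref{eq:monotone}, Mrs.\ Gerber's lemma, and Jensen's inequality in each variable,
\[
h_l(X+X')\geq H_2(p_l*p_l).
\]
The ratio
\[
\frac{H_2(p*p)-H_2(p)}{\min\{H_2(p),1-H_2(p)\}}
\]
is continuous and positive on $(0,1/2)$. It tends to $1$ as $p\to0$, because $H_2(p*p)/H_2(p)\to2$. It also tends to $1$ as $p\to1/2$, because $1-H_2(p)=\Theta((1-2p)^2)$ and $1-2(p*p)=(1-2p)^2$. It is therefore at least some absolute constant $c>0$. Summing over $l$ gives
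\[
\eta:=\sum_l\min\{h_l,1-h_l\}\leq\frac{H(X+X')-H(X)}{c}\leq\frac{\log C}{c}.
\]
Let $G=\{l:h_l>1/2\}$. Since $\sum_lh_l=\log k$,
\begin{equation}
\label{eq:good-levels}
|G|\leq\log k+\eta,\qquad\sum_{l\in G}h_l\geq\log k-\eta .
\end{equation}

\emph{Few pivots lie outside $G$.} Put $m=\lceil2C^2\rceil$. Choose disjoint sets $B_1,\ldots,B_t$, each consisting of $m$ pivots outside $G$, with $t\geq0$ as large as possible. For each pivot $l$, choose $\delta_l\in\JJ-\JJ$ that is an odd multiple of $2^l$. Let $W_i$ be uniform on $\{\delta_l:l\in B_i\}$, with $X,W_1,\ldots,W_t$ independent.

For $l<l'$, the difference $\delta_l-\delta_{l'}$ is an odd multiple of $2^l$. So $W_i$ takes $m$ distinct values, and their pivots lie in $B_i$. Hence $\sum_{l\in B_i}h_l(W_i)=\log m$. Put $Y=X+W_1+\cdots+W_t$. By \eqref{eq:monotone} and \eqref{eq:good-levels},
\[
H(Y)\geq\sum_{l\in G}h_l+\sum_{i=1}^t\sum_{l\in B_i}h_l(W_i)\geq\log k-\eta+t\log m .
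\]
On the other hand, $Y$ is a sum of $t+1$ elements of $\JJ$ and $t$ elements of $-\JJ$. The Pl\"unnecke--Ruzsa inequality gives $H(Y)\leq\log k+(2t+1)\log C$. Since $\log m\geq1+2\log C$, we conclude that $t\leq\eta+\log C$.

The number of pivots is therefore
\[
s\leq|G|+(t+1)m\leq\log k+O(C^2\log2C).
\]
The circuit bound follows from \eqref{eq:pivot-bound}, or from Theorem~\ref{thm:blocks} with $l_i=i$ and $g=M$. \hfill\IEEEQEDhere

\subsection{Proof of Proposition \ref{prop:powers}}
Write $f(t)=\sum_{a<M}c_a\zeta^{2^at}$, and put $\alpha_j=e^{\pi\iu/2^j}-1$. For $0\leq l<M$,
\[
f(2^{M-1-l})-f(0)=\sum_{a<M}c_a\big(e^{\pi\iu2^{a-l}}-1\big)=\sum_{a=0}^{l}\alpha_{l-a}c_a ,
\]
since the terms with $a>l$ vanish. These $M$ differences are the coefficients of $\alpha(x)\sum_ac_ax^a$ modulo $x^M$, where $\alpha(x)=\sum_j\alpha_jx^j$. As $\alpha_0=-2$, the series $\alpha$ is invertible. One multiplication by the fixed series $1/\alpha$ modulo $x^M$ recovers the amplitudes. \hfill\IEEEQEDhere

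\subsection{Proof of Theorem \ref{thm:uniform}}
If $N\leq5k$, compute the full DFT. Otherwise apply Lemma~\ref{lem:packing} to $\JJ\subseteq\{0,\ldots,N-1\}$, with $m=k$ and $K=\lceil N/k\rceil$. Add empty pieces so that the pieces $\JJ_\nu$ are the leaves of a complete binary tree of depth
\[
h=O(\log(N/k)+\log\log4k).
\]
The sets $Y_\nu=\{\zeta^{j+\tau_\nu}:j\in\JJ_\nu\}$ are disjoint subsets of $\{1,\zeta,\ldots,\zeta^{5k-1}\}$. For a node $v$, let $Y_v$ be the union of the sets below it, and write $Q_v=Q_{Y_v}$. Let $Y$ and $Q$ belong to the root. Empty nodes have $Q_v=1$ and require no arithmetic. We compute the $Q_v$ from the root downwards.

\emph{The root.} A chirp transform of the indicator vector of $Y$ gives $\sum_{y\in Y}y^t$ for $t\leq k$, and hence $Q$, in $O(k\phi(k))$ operations.

\emph{Evaluation at depth $d$.} Suppose the $Q_v$ are known down to depth $d$. Let $E_d$ be the linear map that takes polynomials $p_v$ of degree less than $|Y_v|$, one for each node of depth $d$, to the values $p_v(y)$ for $y\in Y_v$. Start from $P_v=p_v$, and for a node $w$ with children $v,v'$ put $P_w=P_vQ_{v'}+P_{v'}Q_v$. The degrees at any one depth sum to at most $k$, so in $O(dk\phi(k))$ operations we obtain
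\[
P=\sum_{v\text{ of depth }d}p_v\,Q/Q_v .
\]
A chirp transform then gives $P(y)=\kappa_yp_v(y)$ for $y\in Y_v$, where $\kappa_y=(Q/Q_v)(y)\neq0$. One run with $p_v=1$ at all nonempty nodes computes the $\kappa_y$. Thus $E_d$ has a linear circuit of size $O((d+1)k\phi(k))$, and its constants are computed within the same bound.

\emph{The next depth.} The transpose of $E_d$ takes weights $(\theta_y)_{y\in Y}$ to the sums
\[
\sum_{y\in Y_v}\theta_yy^t,\qquad v\text{ of depth }d,\quad0\leq t<|Y_v| .
\]
For $d<h$, apply it to the indicator of the union of the left children of these nodes, and then to that of the right children. If both children of $v$ are nonempty, each has fewer than $|Y_v|$ elements, so we obtain enough power sums to compute its polynomial. If one child is empty, the other has polynomial $Q_v$. The conversions from power sums cost $O(k\phi(k))$ for the whole depth. Summing over $d$, all the $Q_v$ and the circuit for $E_h$ are obtained in $O((h+1)^2k\phi(k))$ operations.

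\emph{The original nodes.} At the leaves we now have
\[
\tilde Q_\nu(x):=\prod_{j\in\JJ_\nu}(x-\zeta^j)=\zeta^{-\tau_\nu|\JJ_\nu|}Q_\nu(\zeta^{\tau_\nu}x).
\]
Multiply these polynomials up the tree, ending with $\tilde Q(x)=\prod_{j\in\JJ}(x-\zeta^j)$. Given any $p$ of degree less than $k$, take remainders down this tree to obtain $p_\nu=p\bmod\tilde Q_\nu$. Applying $E_h$ to the polynomials $p_\nu(\zeta^{-\tau_\nu}x)$ gives $p(\zeta^j)$ for all $j\in\JJ$. These steps cost $O((h+1)k\phi(k))$.

Evaluate in this way both the numerator of $f$ and the derivative $\tilde Q'$. By Lemma~\ref{lem:numerator}, the quotients of their values are the amplitudes $c_j$. \hfill\IEEEQEDhere

\end{document}
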